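# Pattern Language Learning over Large Alphabets: Lowering the Base of the Expected Total Learning Time from 2 to 1 + ε

Claude

*Autonomous unpublished manuscript*

This paper studies how the size of the alphabet affects the *total learning time* needed to infer a pattern language from random positive data. A pattern $\pi$ is a non-empty string of variables and of letters from a finite alphabet $\mathcal A$. Its language consists of all strings that result when the variables are replaced by non-empty strings of letters.

For patterns with $k$ different variables and the uniform distribution, Zeugmann (1998) bounded the expected total learning time of Lange and Wiehagen's algorithm by $O(2^kk^2|\pi|^2\log_{|\mathcal A|}(k|\mathcal A|))$. Rossmanith and Zeugmann (2001) improved this to $O(2^k|\pi|\log_{|\mathcal A|}(k|\mathcal A|))$. For that algorithm the factor $2^k$ is unavoidable over every alphabet.

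We construct learners for all pattern languages that retain the latter bound and reduce the base of the exponential. For all $\varepsilon>0$ and $\ell\ge1$, and every sufficiently large *fixed* alphabet, we achieve expected total learning time $O((1+\varepsilon)^k|\pi|^{O(1)})$ on all patterns in which no variable occurs more than $k^\ell$ times. With no restriction on the pattern or the alphabet, we replace $2^k$ by $\exp\big(O\big(k\sqrt{\ln(2k)/\min\{|\mathcal A|,k\}}\big)\big)$, up to a polynomial factor.

## 1. Introduction

Pattern languages were introduced by Angluin [1], who showed that they are learnable in the limit from positive data in the sense of Gold [8]. Lange and Wiehagen [11] gave a learner with polynomial update time (abbr. *LWA*). It discards all examples except the shortest ones seen so far.

Zeugmann [18] analyzed the total learning time of the *LWA*, i.e., the time spent until convergence. For a pattern $\pi$ with $k$ different variables and the uniform distribution, he bounded its expectation by $O(2^kk^2|\pi|^2\log_{|\mathcal A|}(k|\mathcal A|))$. Rossmanith and Zeugmann [16] treated a large class of distributions, proved tail bounds, and introduced stochastic finite learning. For the uniform distribution their estimate is

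$$O\big(2^k|\pi|\log_{|\mathcal A|}(k|\mathcal A|)\big).\tag{1}$$

To our knowledge, this is the best published bound for the whole class. Its exponential factor cannot be removed by a finer analysis. The *LWA* needs an example in which every variable is replaced by a single letter, and such an example has probability $2^{-k}$ whatever the alphabet.

Better results are known for subclasses. Reischuk and Zeugmann [15] learn one-variable patterns in linear expected total time. Case *et al.* [4] learn in polynomial time certain erasing patterns without repeated variables. Kearns and Pitt [10] give a PAC algorithm that is polynomial for each fixed $k$.

We show that a large alphabet makes it unnecessary to wait for shortest examples. Our learners identify every pattern language from every text and satisfy (1). In addition, they achieve the following bounds under the uniform distribution.

- For every pattern and every alphabet, the expected total learning time is at most
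$$(|\pi|+|\mathcal A|)^{O(1)}\exp\Big(O\Big(k\sqrt{\ln(2k)/\min\{|\mathcal A|,k\}}\Big)\Big)$$
(cf. Theorem 9). Thus $2^k$ becomes $2^{o(k)}$ as soon as $|\mathcal A|/\log k\to\infty$.
- For all $\varepsilon>0$ and $\ell\geq1$ there is an $A_0$, independent of $k$, such that over every alphabet with at least $A_0$ letters the expected total learning time is $O((1+\varepsilon)^k|\pi|^{O(1)})$, provided no variable occurs more than $k^\ell$ times (cf. Theorem 10). This covers all patterns of length at most $k^\ell$.

The method uses examples in which a chosen letter, a *marker*, has been substituted into just one variable. Exposing a variable in this way is familiar from query learning (cf. Marron [12]). With random examples, however, the learner knows neither which variable carries the marker nor whether several do. We overcome the first difficulty by observing which other letters are missing before the first marker. We overcome the second by an induction on the number of occurrences of a variable.

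The resulting statistics must be decoded, and here we borrow from *trace reconstruction*. Recovering a sequence term by term through linear programming goes back to Holenstein *et al.* [9]. Complex-analytic lower bounds for polynomials with bounded coefficients (cf. Borwein, Erdélyi and Kós [2]) were brought to that problem by De, O'Donnell and Servedio [7] and by Nazarov and Peres [13]. Cheraghchi *et al.* [5] treat more general channels, and Burudgunte, Valiant and Wang [3] recently obtained a quasipolynomial sample bound for the deletion channel. These results concern channels acting independently on the source symbols, so they do not cover repeated variables. Our statistics are sums of products of rational functions that depend on the pattern. The lower bound needed for them is Lemma 4, the main technical step of the paper.

## 2. Preliminaries

Let $\mathcal A$ be a finite alphabet with $A=|\mathcal A|\ge2$ letters. A *pattern* is a non-empty string over $\mathcal A\cup\{x_0,x_1,\dots\}$. Its letters are called *constants*. Patterns are taken in *canonical form*, i.e., their variables are $x_0,x_1,\dots$ in order of first occurrence. We write $Pat_k$ for the set of patterns with exactly $k$ different variables. The *multiplicity* of a variable is the number of its occurrences.

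A *substitution* replaces each variable $x_t$ by a non-empty string $u_t$ of letters. The strings obtained from $\pi$ form the language $L(\pi)$, and $PAT$ is the class of all these languages. By $|w|_d$ we denote the number of occurrences of the letter $d$ in $w$.

A *text* for a language is an infinite sequence $w_1,w_2,\dots$ whose range is that language. An *inductive inference machine* (abbr. IIM) receives $w_i$ at stage $i$ and then outputs a pattern. It keeps its memory from one stage to the next.

DEFINITION 1

*An IIM learns PAT in the limit if, for every pattern $\pi$ and every text for $L(\pi)$, all but finitely many of its outputs equal $\pi$.*

The *total learning time* $TT$ is the time spent up to and including the first stage from which the output no longer changes (cf. Daley and Smith [6]). As in [18], time is measured on a random access machine.

Under the *uniform distribution* the examples are independent, and in each of them every variable is independently replaced by $u$ with probability $(2A)^{-|u|}$. Put

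$$\psi(y)=\sum_{j\ge1}(y/2)^j=\frac{y}{2-y}.$$

If each letter $d$ is given a complex weight $z_d$ with $|z_d|\le1$, then the product of the weights along $u_t$ has expectation $\psi(\frac1A\sum_dz_d)$.

We need three facts about the *LWA*.

- **(L1)** It learns $PAT$ in the limit, and its hypothesis is as long as a shortest example seen so far (cf. [11]).
- **(L2)** Consider the examples seen so far in which all variables were replaced by single letters. Once every variable has taken two different values in them, and every two variables have differed in one of them, the hypothesis is correct and remains so (cf. [18], Corollary 3 and the proof of Lemma 12).
- **(L3)** An example $w$ can be processed in time $O(|w|)$ (cf. [16]).

We also use the Chernoff–Hoeffding bounds, the polynomial-time solvability of linear programs, and two classical results from complex analysis (cf. Ransford [14]).

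- *Two-constants theorem.* Let $I$ and $I'$ be disjoint closed segments of positive length in an open rectangle $\mathcal R\subset\mathbb C$. There is an $\omega\in(0,1)$ such that every analytic function of modulus at most $1$ on $\mathcal R$, and at most $\eta\le 1$ on $I$, has modulus at most $\eta^\omega$ on $I'$.
- *Bernstein's lemma.* A polynomial $P$ of degree at most $N$ satisfies $|P(z_0)|\le\max\{1,|z_0|\}^N\max_{|z|=1}|P(z)|$.

Constants in $O$-notation are absolute unless stated otherwise. All real and complex numbers used by our algorithms are given by elementary formulae, and polynomially many bits of them suffice.

## 3. The Marker Algorithm

In this section the target is a pattern $\tau$ *without constants*. Constants are restored in Subsection 4.1. Let $x_0,\dots,x_{m-1}$ be the variables of $\tau$, and let $c_t$ be the multiplicity of $x_t$. The learner is given $m\geq1$ and numbers $k,\bar n$ with $m\le k\le\bar n$ and $|\tau|\le\bar n$. Substitutions are drawn from the uniform distribution conditioned on using only letters from a known set $\mathcal A'\subseteq\mathcal A$ with $|\mathcal A'|\ge A-4$.

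Let $\beta\le1/10$ be a rational parameter with $\beta A\ge12$. Fix two *markers* $a,b\in\mathcal A'$ and a set $B\subseteq\mathcal A'\setminus\{a,b\}$ of $\lfloor\beta A\rfloor$ letters. Set

$$Y=\frac{|\mathcal A'|-2-|B|}{A},\qquad f(y)=\frac{\psi(Y)}{\psi(Y+y)}=\frac{1-y/(2-Y)}{1+y/Y}.$$

Then $Y\ge1-2\beta$ and $Y+|B|/A\le1$. Hence, for $|y|\le|B|/A$,

$$e^{-7\beta}\le\frac{1-3\beta}{1+3\beta}\le|\psi(Y+y)|\le1\quad\text{and}\quad e^{-7\beta}\le|f(y)|\le e^{7\beta}.\tag{2}$$

A *weight vector* is a family $\mathbf z=(z_d)_{d\in B}$ of complex numbers of modulus at most $1$. For such a vector we define

$$y(c)=\frac1A\sum_{d\in B}z_d^{\,c},\qquad\Phi_r(\mathbf z)=\prod_{t<r}f(y(c_t)).$$

We first show that the examples give access to sums

$$F(\mathbf z)=\sum_{r<m}N_r\Phi_r(\mathbf z),\tag{3}$$

whose integer coefficients $N_r$ describe $\tau$. We then show how to recover these coefficients.

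### 3.1. THE STATISTICS

Let $V_c=\{t\mid c_t=c\}$ and $V_{<c}=\{t\mid c_t<c\}$. For a set $U$ of indices, $\tau|_U$ is obtained from $\tau$ by deleting all variables whose index is not in $U$. The remaining variables keep their names.

We use two kinds of *tests* on an example $w$. Both require that $|w|_a=c$, where $1\le c\le\bar n$, and that no letter from $B$ precedes the first $a$.

- The *count test* for $c$ further requires that $|w|_b=0$.
- An *order test* has further parameters $1\le c'\le c$, $1\le i\le c$, $1\le i'\le c'$, and a side, *left* or *right*. It requires that $|w|_b=c'$, that the $i'$-th $b$ precedes the $i$-th $a$, and that the first $b$ lies on the given side of the first $a$.

Given a test and a weight vector, put $W(w)=\prod_{d\in B}z_d^{|w|_d}$ if $w$ passes the test, and $W(w)=0$ otherwise. Note that $|W|\le1$.

We say that $x_t$ *carries* a marker if the marker occurs in $u_t$. Let $W[U,U']$ be the expectation of $W$ times the indicator of the event that all carriers of $a$ have their index in $U$ and all carriers of $b$ have their index in $U'$.

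If $|w|_a=c$, then either all carriers of $a$ are in $V_{<c}$, or there is a single carrier, which is in $V_c$ and contains $a$ once. The same holds for $b$. Consequently, for the count test,

$$E(W)=W[V_{<c},\emptyset]+\sum_{r\in V_c}W[\{r\},\emptyset].\tag{4}$$

For an order test,

$$\begin{aligned}E(W)={}&W[V_{<c},V_{<c'}]+\sum_{r'\in V_{c'}}W[V_{<c},\{r'\}]+\sum_{r\in V_c}W[\{r\},V_{<c'}]\\&+\sum_{r\in V_c\cap V_{c'}}W[\{r\},\{r\}]+\sum_{\substack{r\in V_c,\ r'\in V_{c'}\\ r\ne r'}}W[\{r\},\{r'\}].\end{aligned}\tag{5}$$

We call the last sum in (4), respectively (5), the *main part*.

LEMMA 1

*The main part equals $\gamma F(\mathbf z)$, with $F$ as in (3). The factor $\gamma$ is computable from the numbers $y(c)$, $y(c')$ and $y(c_t)$, $t<m$, and it satisfies $|\gamma|\ge e^{-7\beta k}/(2A^2)$. We have $N_r=0$ for $r\notin V_c$, and for $r\in V_c$ the following holds.*

(1) *For the count test, $N_r=1$.*

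(2) *For an order test with side left (right), $N_r$ is the number of $r'\in V_{c'}$ with $r'<r$ (with $r'>r$) such that the $i'$-th occurrence of $x_{r'}$ precedes the $i$-th occurrence of $x_r$.*

*Proof*

Suppose that $x_r$, $r\in V_c$, is the only carrier of $a$. The variables occurring before the first occurrence of $x_r$ are exactly $x_0,\dots,x_{r-1}$. So no letter from $B$ precedes the first $a$ iff $B$ is avoided by $u_0,\dots,u_{r-1}$ and by the part of $u_r$ before its $a$.

We omit the normalizing factor $1/\psi(|\mathcal A'|/A)$ of each variable. A variable $x_t$ without markers then contributes $\psi(Y)$ if $t<r$, and $\psi(Y+y(c_t))$ if $t>r$. The variable $x_r$ contributes

$$\frac1{1-Y/2}\cdot\frac1{2A}\cdot\frac1{1-(Y+y(c))/2}.$$

Hence $W[\{r\},\emptyset]=\gamma_0\Phi_r(\mathbf z)$, where

$$\gamma_0=\frac{2}{A(2-Y)(Y+y(c))}\prod_{t<m}\frac{\psi(Y+y(c_t))}{\psi(|\mathcal A'|/A)}.$$

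By (2), $|\gamma_0|\ge e^{-7\beta k}/A$.

Now let $x_{r'}$, with $r'\in V_{c'}\setminus\{r\}$, be the only carrier of $b$. The order conditions hold iff $r'$ is counted in Assertion (2). Put $Y'=Y$ for side left and $Y'=Y+y(c')$ for side right. The contribution of $x_{r'}$ changes from $\psi(Y')$ to $(2A)^{-1}(1-Y'/2)^{-2}$. It is thus multiplied by $2/(AY'(2-Y'))$. This number does not depend on $r$ or $r'$, and its modulus is at least $1/(2A)$. □

The other terms in (4) and (5) may be much larger than the main part. However, they can be computed from partial knowledge of $\tau$.

LEMMA 2

*Given $\tau|_{U\cup U'}$ and the numbers $y(c_t)$, $t<m$, one can compute $W[U,U']$ with $\bar n^{O(1)}$ arithmetic operations.*

*Proof*

We treat an order test. For the count test, simply omit everything concerning $b$ and the $i$-th $a$.

Split the expectation according to the least index $r$ of a carrier of $a$, and according to the position of $\tau|_{U\cup U'}$ whose image contains the $i$-th $a$. Let $x_s$ be the variable at this position. Cut $u_r$ at its first $a$, and cut $u_s$ at the letter that yields the $i$-th $a$ of $w$. The two cuts may lie in the same string or coincide. Enumerate the numbers of $a$'s and $b$'s in each of the at most four resulting pieces. This gives polynomially many cases.

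A cut letter has weight $1/(2A)$. The total weight of all pieces with $g$ letters $a$ and $g'$ letters $b$ is

$$\binom{g+g'}{g}(2A)^{-g-g'}(1-Y'/2)^{-g-g'-1}.$$

Here $Y'=Y$ for the piece before the first $a$, and $Y'=Y+y(c_t)$ for any other piece of $u_t$. The same formula applies to an uncut string $u_t$, with $Y'=Y$ and $g=0$ if $t<r$, and with $Y'=Y+y(c_t)$ if $t>r$. For an uncut string we subtract $1$ if $g=g'=0$, since it is non-empty. Throughout, $g=0$ for $t\notin U$ and $g'=0$ for $t\notin U'$.

An uncut string now affects the test only through $(g,g')$. It adds known multiples of $g$ and $g'$ to five counters: the total numbers of $a$'s and of $b$'s, their numbers before the letter designated as the $i$-th $a$, and the number of $b$'s before the first $a$. Only counter values up to $\bar n$ matter. We therefore process the variables one at a time, keeping a table of total weights indexed by the counters. Finally, we add the entries that agree with the test and the case under consideration, and normalize. □

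### 3.2. DECODING

We say that the coefficients in (3) *can be decoded at cost* $\kappa$ if they can be computed, in time polynomial in $k$, $A$ and $e^\kappa$, from the values of $F$ at no more than $e^\kappa$ prescribed weight vectors, each given within error $e^{-\kappa}$.

If $j$ of the weights are $1$ and the others are $0$, then $y(c)=j/A$ for every $c$. So $F$ becomes an ordinary polynomial evaluated at $\lambda_j=f(j/A)$. Our first decoder uses only these vectors. It rests on classical interpolation with Blaschke products (cf. Walsh [17]).

LEMMA 3

*Let $H\ge1$ and $\beta^2A\ge60\ln(16H/\beta)$. Then integer coefficients $N_r\in[0,H]$ can be decoded at cost $O(\beta k+\beta^{-1}\ln(16H/\beta))$. Only weights $0$ and $1$ are used, and the multiplicities need not be known.*

*Proof*

For $0\le y\le|B|/A$ we have $-f'(y)=2\psi(Y)/(Y+y)^2\in[4/3,3]$. Moreover, $|B|/A\ge11\beta/12$. Hence the $\lambda_j$ decrease from $1$ to a value below $1-\beta$, in steps of at most $3/A$.

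Let $J=\lceil4\beta^{-1}\ln(16H/\beta)\rceil$. Divide $[1-\beta,1-\beta/2]$ into $2J$ closed intervals of length $\beta/(4J)$. By assumption this length is at least $3/A$. Choosing one $\lambda_j$ from every second interval gives points $\xi_1,\dots,\xi_J$ with $|\xi_l-\xi_{l'}|\ge|l-l'|\beta/(4J)$. Put

$$\varrho=1-\beta/4,\qquad\nu_l=\xi_l/\varrho\in[1-\beta,\,1-\beta/4],\qquad\mathcal B(z)=\prod_{l=1}^J\frac{z-\nu_l}{1-\nu_lz}.$$

Let $p$ be a polynomial with coefficients in $[0,H]$. On the unit circle, $|p(\varrho z)|\le4H/\beta$ and $|\mathcal B(z)|=1$. Evaluating the mean of $p(\varrho z)/\mathcal B(z)$ over the circle by residues, we obtain

$$\Big|p(0)-\sum_l\alpha_lp(\xi_l)\Big|\le\frac{4H}{\beta}|\mathcal B(0)|\le\frac{4H}{\beta}e^{-J\beta/4}\le\frac14,\tag{6}$$

where $\alpha_l=-\mathcal B(0)/(\nu_l\mathcal B'(\nu_l))$. Since $1-\nu_l\nu_{l'}\le2\beta$,

$$\sum_l|\alpha_l|\le\sum_l\frac{(8J)^{J-1}}{(l-1)!\,(J-l)!}=\frac{(16J)^{J-1}}{(J-1)!}\le(16e)^J.$$

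Suppose $N_0,\dots,N_{r-1}$ are known. Subtracting their terms and dividing by $\xi_l^r$ gives the values $p(\xi_l)$ for $p(z)=\sum_{t\ge r}N_tz^{t-r}$. This multiplies errors by at most $e^{2\beta k}$. So if the given values have error at most $e^{-2\beta k}(16e)^{-J}/8$, then (6) determines $p(0)=N_r$ within $3/8$. Rounding gives $N_r$. □

For count tests we have $H=1$, and a constant number of letters suffices. For order tests we have $H=k$, and Lemma 3 needs about $\log k$ letters. Over a fixed alphabet we therefore turn to complex weights. They provide a continuum of evaluation points, but the factors of $\Phi_r$ now depend on the multiplicities.

LEMMA 4

*Let $\beta\in(0,1/10]$ and an integer $\ell\ge1$ be fixed. There are $A_1$ and $k_1$, depending only on $\beta$ and $\ell$, such that for $A\ge A_1$ and $k\ge k_1$ one can list a set $\mathcal Z$ of $e^{O(\sqrt k)}$ weight vectors with the following property. For all $m\le k$, all positive integers $c_0,\dots,c_{m-1}\le k^\ell$, and all reals $g_0,\dots,g_{m-1}\in[-k,k]$ with $|g_0|\ge1/2$,*

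$$\max_{\mathbf z\in\mathcal Z}\Big|\sum_{r<m}g_r\Phi_r(\mathbf z)\Big|\ge\tfrac12e^{-\sqrt k}.$$

*Proof*

We use three groups of letters. The first makes the terms decay geometrically. The second lets us continue analytically to a point where all but a short initial part of the sum vanishes. The third isolates $g_0$ within that part.

*The constants.* Let $R=1+\ln(96/\beta)$ and

$$\mathcal R=\{\sigma\mid-2<\operatorname{Re}\sigma<R,\ |\operatorname{Im}\sigma|<1/R\}.$$

Let $\omega$ be given by the two-constants theorem for $I=[-1,0]$ and $I'=[4,R-1]$. Choose an integer $q\ge2$ with

$$\omega\beta q/12\ge\ln(48/\beta)+4.\tag{7}$$

Put $K=2q^{5\ell}$ and $G(v)=\cos(v/K)^{2K^2}$. Then $0\le G\le1$, $G(1)\ge(1-K^{-2})^{K^2}\ge1/4$, and $G(v)\le e^{-v^2}$ for $0\le v\le K$.

Let $A_1=\lceil12\cdot4^{K^2}/\beta\rceil$. For $A\ge A_1$ we can choose $\theta\in[\beta/12,\beta/6]$ such that $\theta A$ is a multiple of $4^{K^2}$. In the following, $k$ is sufficiently large in terms of $\beta$ and $\ell$.

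*The weight vectors.* Take an integer $C\in[1,k^\ell]$, a number $\sigma\in[-1,0]$, and a complex number $z$ with $|z|=1$. Assign weights to the letters of $B$ as follows.

- The first group has $4\theta A$ letters, all of weight $1$.
- The second group has $\theta A$ letters. For $0\le j\le2K^2$, a fraction $\binom{2K^2}{j}4^{-K^2}$ of them get the weight $\exp\big((\sigma+2\mathrm i(j-K^2)/K)/C\big)$.
- The third group has $\theta A$ letters. Half of them get the weight $z\,\mathrm i^{1/C}$, and half get $z\,\mathrm i^{-1/C}$ (principal values).

All other weights are $0$. Writing $v=c/C$, we obtain

$$y(c)=4\theta+\theta e^{\sigma v}G(v)+\theta z^c\cos(90^\circ\cdot v).\tag{8}$$

For these vectors $y=y(c)$ satisfies $|y-4\theta|\le2\theta$. As $\theta\le1/60$, this gives $|1-y/(2-Y)|\le1$ and $|1+y/Y|\ge1+2\theta$. Therefore

$$|\Phi_r|\le e^{-\theta r}.\tag{9}$$

We shall show that $|\sum_rg_r\Phi_r|>e^{-\sqrt k}$ for some $(C,\sigma,z)$. This suffices. By (8) and (9), the sum has Lipschitz constant $O(k^{\ell+3})$ in $\sigma$ and $z$. So we may form $\mathcal Z$ from all $C$ and from grids of mesh $e^{-2\sqrt k}$ for $\sigma$ and $z$.

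Suppose, to the contrary, that the sum has modulus at most $e^{-\sqrt k}$ for all $(C,\sigma,z)$. For $r\ge m$ put $g_r=0$ and $c_r=1$.

*Claim 1.* There are integers $D\ge k^{1/4}$ and $0\le j<D$ such that $qD\le\sqrt k$ and, with $C=c_j$ and $v_t=c_t/C$,

(α) $v_t\le K$ for all $t<qD$,

(β) $v_t<1$ for all $t<j$, and $\prod_{t<j}\cos(90^\circ\cdot v_t)\ge e^{-3D}$.

Let $D_i=q^i\lceil k^{1/4}\rceil$ and $C_i=\max_{t<D_i}c_t$ for $0\le i\le i^*=\lceil\frac15\log_qk\rceil$. For large $k$ we have $D_{i^*}\le\sqrt k$. If $C_{i+1}>q^{5\ell}C_i$ held for all $i<i^*$, we would get $C_{i^*}>k^\ell$. So $C_{i+1}\le q^{5\ell}C_i$ for some $i<i^*$. Set $D=D_i$.

Let $T$ be uniformly distributed in $[C_i/2,C_i]$. For each $t<D$ the quantity $\ln(C_i/|T-c_t|)$ is non-negative, and its expectation is at most $1+\ln4<3$. Fix $T$ such that the sum of these $D$ quantities is at most $3D$. Let $j$ be the least index with $c_j\ge T$. Then $j<D$ and $C\ge C_i/2$, which gives (α). For $t<j$ we have $c_t<T\le C$, and hence

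$$\cos(90^\circ\cdot v_t)\ge1-v_t\ge(T-c_t)/C_i.$$

This gives (β) and proves Claim 1.

Fix this $C$. Let $S(\sigma,z)=\sum_{r\le qD}g_r\Phi_r$, where we now use (8) to define the right-hand side for complex $\sigma$. Define the real number $\sigma^*$ by

$$4\theta+\theta e^{\sigma^*}G(1)=2-Y.$$

Then $56\le e^{\sigma^*}\le8/\theta$, so $\sigma^*\in[4,R-1]$.

*Claim 2.* $|S(\sigma^*,z)|\le2k^2e^{-\omega\theta qD}$ whenever $|z|=1$.

Let $\sigma\in\mathcal R$ and $0\le v\le K$. If $v\le R$, then $|v\operatorname{Im}\sigma|\le1$, so $\operatorname{Re}e^{\sigma v}\ge0$. If $v>R$, then $|e^{\sigma v}G(v)|\le e^{Rv-v^2}\le1$. By (8) and (α), we get $\operatorname{Re}y(c_t)\ge2\theta$ for all $t<qD$.

Since $Y\le2-Y$, we have $|f|\le1$ on the right half-plane. Thus $S(\cdot,z)$ is analytic on $\mathcal R$, with modulus at most $k^2$. For $\sigma\in[-1,0]$, our supposition and (9) give

$$|S(\sigma,z)|\le e^{-\sqrt k}+k^2e^{-\theta qD}\le2k^2e^{-\theta qD}.$$

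Applying the two-constants theorem to $S/k^2$ proves Claim 2.

*Claim 3.* $\max_{|z|=1}|S(\sigma^*,z)|\ge\frac12(\theta/4)^De^{-3D}$.

At $\sigma=\sigma^*$ we have $y(c_j)=2-Y$ for every $z$, because $v_j=1$ and $\cos90^\circ=0$. This is the zero of $f$. Hence $S(\sigma^*,z)=\sum_{r\le j}g_r\Phi_r$. If $j=0$, this equals $g_0$ and we are done.

Otherwise, for $t<j$ write $y(c_t)=\xi_t+\eta_tz^{c_t}$, where

$$\xi_t=4\theta+\theta e^{\sigma^*v_t}G(v_t),\qquad\eta_t=\theta\cos(90^\circ\cdot v_t)>0.$$

On $[0,1]$, the logarithmic derivative of $e^{\sigma^*v}G(v)$ is $\sigma^*-2K\tan(v/K)\ge0$. Consequently $0<\xi_t\le2-Y$. Clearing denominators, we see that

$$P(z)=\Big(\sum_{r\le j}g_r\Phi_r\Big)\prod_{t<j}\Big(1+\frac{\eta_tz^{c_t}}{Y+\xi_t}\Big)$$

is a polynomial of degree at most $N=\sum_{t<j}c_t$. On the unit circle, $|P(z)|\le2^D|S(\sigma^*,z)|$.

Let $z_0\ge0$ solve $\xi_0+\eta_0z_0^{c_0}=2-Y$. At $z_0$ all $\Phi_r$ with $1\le r\le j$ vanish. Since $Y+\xi_t\le2$, the $t$-th factor of the product is at least $(\eta_t/2)\max\{1,z_0\}^{c_t}$. By (β),

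$$|P(z_0)|\ge\tfrac12(\theta/2)^De^{-3D}\max\{1,z_0\}^N.$$

Bernstein's lemma now proves Claim 3.

Combining Claims 2 and 3 with (7) and $\theta\ge\beta/12$, we obtain

$$1\le4k^2\exp\big(D(\ln(4/\theta)+3-\omega\theta q)\big)\le4k^2e^{-D}.$$

Since $D\ge k^{1/4}$, this is a contradiction for large $k$. □

COROLLARY 5

*Let $A\ge A_1$ and $k\ge k_1$. If the multiplicities are known and at most $k^\ell$, then integer coefficients $N_r\in[0,k]$ can be decoded at cost $O(\beta k+\sqrt k)$.*

*Proof*

Let $\eta=e^{-7\beta k-\sqrt k}/20$, and let $\hat F$ approximate $F$ on $\mathcal Z$ within $\eta$. Round each $\Phi_t(\mathbf z)$, $\mathbf z\in\mathcal Z$, within $\eta/k^2$.

Suppose $N_0,\dots,N_{r-1}$ are known. Set $N'_t=N_t$ for $t<r$. By linear programming, find reals $N'_r,\dots,N'_{m-1}\in[0,k]$ such that, with the rounded values, the real and imaginary parts of $\sum_tN'_t\Phi_t-\hat F$ lie in $[-2\eta,2\eta]$ throughout $\mathcal Z$. The true coefficients form a solution.

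Any solution satisfies $|\sum_{t\ge r}(N'_t-N_t)\Phi_t|\le5\eta$ on $\mathcal Z$. By (2),

$$\Big|\sum_{t\ge r}(N'_t-N_t)\frac{\Phi_t}{\Phi_r}\Big|\le\tfrac14e^{-\sqrt k}\quad\text{on }\mathcal Z.$$

Lemma 4, applied to the sequence $c_r,c_{r+1},\dots$, gives $|N'_r-N_r|<1/2$. Rounding gives $N_r$. □

### 3.3. RECONSTRUCTING THE PATTERN

The algorithm has two modes. In both, $\beta\le1/10$.

- *Mode I* is applicable if $\beta^2\min\{A,k\}\ge60\ln(16k/\beta)$.
- *Mode II*, for fixed $\beta$ and $\ell$, is applicable if $A\ge A_1$, $k\ge k_1$, and $\beta^2\min\{A,k\}\ge60\ln(16/\beta)$.

Either condition implies $\beta A\ge12$ and $\sqrt k\le\beta k$.

THEOREM 6

*Let $\delta\in(0,1)$, and suppose the chosen mode is applicable. There is an algorithm that, with probability at least $1-\delta$, stops within*

$$(\bar n+A+\log(2/\delta))^{O(1)}e^{O(\beta k)}$$

*steps and outputs $\tau$. In Mode II it may instead report, correctly, that some multiplicity exceeds $k^\ell$.*

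*Proof*

We *evaluate* a test as follows. For each weight vector prescribed by the decoder, estimate $E(W)$ from fresh examples. Subtract the terms outside the main part, using Lemma 2, and divide by the factor $\gamma$ of Lemma 1. Then decode.

Count tests are decoded by Lemma 3 with $H=1$. Order tests are decoded by Lemma 3 with $H=k$ in Mode I, and by Corollary 5 in Mode II. In all cases the cost is $O(\beta k)$. We must arrange the tests so that the inputs of Lemma 2 are always available.

First evaluate the count tests for $c=1,\dots,\bar n$. Only weights $0$ and $1$ occur, so all $y(c_t)$ are known. For a count test, the computation in Lemma 2 uses only the indices and multiplicities of the variables in $V_{<c}$, and these are known from the previous tests. Thus the test for $c$ yields $V_c$. Afterwards all multiplicities are known. In Mode II we stop if one of them exceeds $k^\ell$.

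Next we determine $\tau|_{V_{<c}}$ by induction on $c$. It is empty for $c=1$. Suppose it is known, and perform rounds $c'=1,\dots,c$. We maintain the invariant that, at the start of round $c'$, the string $\tau|_{V_{<c'}\cup\{r\}}$ is known for every $r\in V_c$. This is trivial for $c'=1$.

In round $c'$ all terms of (5) outside the main part can be computed. The term $W[V_{<c},V_{<c'}]$ needs only $\tau|_{V_{<c}}$. So do the terms $W[V_{<c},\{r'\}]$ if $c'<c$, and if $c'=c$ the invariant covers them. The invariant also covers $W[\{r\},V_{<c'}]$ and $W[\{r\},\{r\}]$.

We can therefore evaluate all order tests for $(c,c')$. Add the resulting $N_r$ over $i'$ and over both sides. By Lemma 1, the sum is the number of occurrences of variables from $V_{c'}\setminus\{r\}$ before the $i$-th occurrence of $x_r$. For $c'<c$, these numbers and those of the earlier rounds tell us where to insert $x_r$ into the known string $\tau|_{V_{<c'+1}}$. This maintains the invariant. After round $c$ we know the position of every occurrence of every $x_r$, $r\in V_c$, in $\tau|_{V_{<c+1}}$. This completes the induction.

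There are $O(\bar n^4)$ tests. Each needs $e^{O(\beta k)}$ expectations within error $e^{-O(\beta k)}/A^2$. Since $|W|\le1$, Hoeffding's inequality and a union bound give the stated time and confidence. □

## 4. Average-Case Analysis

We now return to an arbitrary pattern $\pi\in Pat_k$ and the uniform distribution. The learner is told neither $k$ nor $|\pi|$.

### 4.1. RESTORING THE CONSTANTS

Fix a mode. In Mode I, the parameter $\beta$ may be an efficiently computable function of $k$ and $A$.

THEOREM 7

*There is an algorithm that, given $\delta\in(0,1)$ and random examples for any pattern $\pi\in Pat_k$, outputs a wrong pattern with probability at most $\delta$. Suppose the mode is applicable to $A$ and $k$, and, in Mode II, that no multiplicity in $\pi$ exceeds $k^\ell$. Then, with probability at least $1-\delta$, the algorithm outputs $\pi$ within $(|\pi|+A+\log(2/\delta))^{O(1)}e^{O(\beta k)}$ steps.*

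*Proof*

If $A<120$, no mode is applicable, and the algorithm gives up without output. Otherwise, let $\delta'$ be a sufficiently small constant multiple of $\delta$.

Let $n_d$ be the number of occurrences of the constant $d$ in $\pi$. For $Q\subseteq\mathcal A$, call an example *$Q$-free* if its substitution uses no letter from $Q$. This holds iff $|w|_d=n_d$ for all $d\in Q$. For $|Q|\le5$ it has probability at least $\psi(1-5/A)^k\ge e^{-11k/A}$.

We use the following observation twice. Suppose an observable event has probability $\lambda^j$, where $\lambda\le1-1/A$ is known and $j$ is an unknown integer. By the Chernoff bound, with probability at least $1-\delta'$, the waiting time for $O(A^2\log(2/\delta'))$ occurrences estimates $\lambda^{-j}$ within a factor $1\pm1/(4A)$. It thereby determines $j$.

*Step 1. Bounding the length.* Let $\bar n$ be the least length among $\lceil\log_2(1/\delta')\rceil$ examples. Always $\bar n\ge|\pi|$. Since $E(|w|)\le2|\pi|$, Markov's inequality gives $\bar n\le4|\pi|$ with probability at least $1-\delta'$.

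*Step 2. Finding $k$.* Fix a letter $d$, and let $s=\lceil(\bar n+1)\ln(\bar n/\delta')\rceil$. Read fresh examples until the least value of $|w|_d$ among them is at most $\bar n$ and has appeared $s$ times.

We claim that this value is $n_d$ with probability at least $1-\delta'$. Let $v>n_d$. A string $u_t$ contains $d$ with probability at most $1/2$, independently of the other strings. Replacing such a $u_t$ by a string without $d$ lowers $|w|_d$. Hence

$$Pr(|w|_d=v\text{ and }u_t\text{ contains }d)\le Pr(|w|_d<v).$$

Summing over $t$ gives $Pr(|w|_d=v)\le k\,Pr(|w|_d<v)$. So $v$ appears $s$ times before any smaller value with probability at most $(k/(k+1))^s\le\delta'/\bar n$. A union bound over $v\le\bar n$ proves the claim.

Now $\{d\}$-free examples can be recognized. They have probability $\psi(1-1/A)^k$, so the observation yields $k$. If $k=0$ or the mode is not applicable, give up.

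*Step 3. Finding the constants.* With probability at least $1-\delta'$, each $n_d$ is the minimum of $|w|_d$ over $O(e^{11k/A}\log(A/\delta'))$ examples. A $\{d,d'\}$-free example displays the relative order of all constants $d$ and $d'$ in $\pi$. Using all pairs, we obtain the sequence $d_1,\dots,d_h$ of constants. Write

$$\pi=\tau_0d_1\tau_1\cdots d_h\tau_h,$$

where the $\tau_i$ are possibly empty strings of variables.

*Step 4. Finding the variables.* Let $\tau$ be one of the strings $\tau_i$ or $\tau_i\tau_j$, $i<j$. Let $Q$ consist of the at most four constants adjacent to its parts. In a $Q$-free example, the letters from $Q$ are precisely the corresponding constants of $\pi$. Hence we can locate the adjacent constants and cut out the image of $\tau$. In particular, we see whether $\tau$ is empty.

If it is not, this produces independent examples for the canonical form of $\tau$. They are distributed as in Section 3, with $\mathcal A'=\mathcal A\setminus Q$. Such an example avoids a fixed letter of $\mathcal A'$ with probability $\lambda^m$, where $m$ is the number of variables in $\tau$ and

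$$\lambda=\frac{\psi((|\mathcal A'|-1)/A)}{\psi(|\mathcal A'|/A)}\le1-\frac1A.$$

So the observation yields $m$. We then apply Theorem 6, and give up if it reports an excessive multiplicity. Both procedures are run with error probability $\delta'/(\bar n+1)^2$.

Having treated all $\tau$, we know for any two variable positions of $\pi$ whether they hold the same variable. This determines $\pi$.

If the mode is applicable, then $1/A\le\beta$, so all waiting times are within the stated bound except with probability $O(\delta')$. Reading the examples is also within the bound. Indeed, among $N$ examples no substituted string is longer than $\log_2(2kN/\delta')$, except with probability $\delta'$. The failure probabilities add up to $O(\delta')\le\delta$. □

### 4.2. RESULTS CONCERNING THE TOTAL LEARNING TIME

Theorem 7 provides a stochastic finite learner, in the sense of [16], for the patterns it covers. To obtain an IIM that succeeds on every text, we run it alongside the *LWA*.

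THEOREM 8

*Let $\mathcal F$ be an algorithm that, given $\delta$ and random examples for any pattern, outputs a wrong pattern with probability at most $\delta$. There is an IIM that learns PAT in the limit and satisfies the following for every $\pi\in Pat_k$, $k\ge1$.*

(1) $E(TT)=O(2^k|\pi|\log_A(kA))$.

(2) *Suppose that $\Theta\geq1$ and that, for every $\delta$, the algorithm $\mathcal F$ outputs $\pi$ within $\Theta\log^{O(1)}(2/\delta)$ steps with probability at least $1-\delta$. Then $E(TT)=O(|\pi|\Theta^2)$.*

*Proof*

The IIM stores all examples and computes the hypothesis $h_i$ of the *LWA* at every stage $i$. *Phase* $p\geq1$ consists of the stages $2^p\le i<2^{p+1}$. During phase $p$, the IIM simulates a new run of $\mathcal F$ with $\delta=16^{-p}$ on $w_1,w_2,\dots$, at one step per stage. This run reads at most $2^p$ examples, all of which are available.

At a stage $i$ of phase $p+1$, the IIM outputs the result $\rho$ of run $p$, provided that run produced a pattern, $|\rho|\le|h_i|$, and $p\le3|h_i|$. In all other cases it outputs $h_i$.

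Since $|h_i|\le|w_1|$, the IIM eventually agrees with the *LWA* on every text. By (L1), it learns $PAT$ in the limit.

By (L3), stage $i$ takes time $O(|w_i|)$. Let $\mathcal E_i$ be the event that a wrong pattern is output at some stage $i'\ge i$. Stage $i+1$ counts towards $TT$ only if $\mathcal E_i$ occurs. Since $E(|w_i|^2)\le6|\pi|^2$, the Cauchy–Schwarz inequality gives

$$E(TT)=O(|\pi|)\Big(1+\sum_{i\ge1}\sqrt{Pr(\mathcal E_i)}\Big).\tag{10}$$

Let $\epsilon_i$ be the probability that the condition in (L2) fails after $i$ examples. The number $J$ of shortest examples among them is binomially distributed with parameters $i$ and $2^{-k}$. Given $J$, the failure probability is at most

$$\min\{1,k^2A^{1-J}\}\le(k^2A^{1-J})^{\log_A2}=2^{1+2\log_Ak-J}.$$

Since $E(2^{-J})=(1-2^{-k-1})^i$, we obtain

$$\epsilon_i\le\min\{1,\ 2^{1+2\log_Ak}\exp(-i/2^{k+1})\}.\tag{11}$$

The stages from $i$ on use only runs $p$ with $2^{p+2}>i$. The error probabilities of these runs sum to $O(i^{-4})$. Hence $Pr(\mathcal E_i)\le O(i^{-4})+\epsilon_i$. Assertion (1) follows from (10) and (11).

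Under the hypothesis of (2), there is an $i_0=O(\Theta^2)$ such that every run $p$ used from stage $i_0$ on returns $\pi$ in time with probability at least $1-16^{-p}$. If run $p$ does so, the IIM outputs $\pi$ in the next phase unless $p>3|h_i|\ge3k$. That can happen only after stage $8^k$. Thus, for $i\ge i_0$,

$$Pr(\mathcal E_i)\le O(i^{-4})+\epsilon_{\max\{i,8^k\}}.$$

By (11), $\sum_i\sqrt{\epsilon_{\max\{i,8^k\}}}=O(k\,8^k\exp(-4^{k-1}))=O(1)$. Now (10) gives Assertion (2). □

We can now prove the announced results. The first places no restriction on the pattern.

THEOREM 9

*For every alphabet $\mathcal A$ with $|\mathcal A|\ge2$ there is an IIM that learns PAT in the limit and has the following property. For every $k\ge1$ and every $\pi\in Pat_k$, its expected total learning time under the uniform distribution satisfies both (1) and*

$$E(TT)\le(|\pi|+|\mathcal A|)^{O(1)}\exp\Big(O\Big(k\sqrt{\frac{\ln(2k)}{\min\{|\mathcal A|,k\}}}\Big)\Big).$$

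*Proof*

Let $\beta_0=20\sqrt{\ln(2k)/\min\{A,k\}}$. Apply Theorem 8 to the algorithm of Theorem 7 in Mode I, with a rational $\beta\in[\beta_0,2\beta_0]$.

We have $\beta\ge16/k$, and therefore

$$60\ln(16k/\beta)\le120\ln k\le\beta^2\min\{A,k\}.$$

If $\beta\le1/10$, Mode I is thus applicable, and Assertion (2) of Theorem 8 gives the bound. If $\beta>1/10$, then $2^k=e^{O(\beta k)}$, and Assertion (1) gives it. □

The second result holds for a fixed alphabet and arbitrarily many variables.

THEOREM 10

*There is an absolute constant $d_0$ with the following property. For every $\varepsilon>0$ and every integer $\ell\ge1$ there is an $A_0$ such that, for every alphabet $\mathcal A$ with $|\mathcal A|\ge A_0$, some IIM learns PAT in the limit and satisfies, under the uniform distribution, the bound (1) for all $\pi\in Pat_k$, $k\geq1$, as well as*

$$E(TT)=O\big((1+\varepsilon)^k|\pi|^{d_0}\big)$$

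*for all $\pi\in Pat_k$ in which no variable occurs more than $k^\ell$ times. The constant in the last bound depends only on $\varepsilon$, $\ell$ and $|\mathcal A|$.*

*Proof*

Apply Theorem 8 to the algorithm of Theorem 7 in Mode II. Whenever this mode is applicable and the multiplicities are at most $k^\ell$, we get

$$E(TT)=O\big((|\pi|+A)^{d_0}e^{d_1\beta k}\big)$$

with absolute constants $d_0,d_1\geq1$. Choose a positive rational $\beta\le\min\{1/10,\ln(1+\varepsilon)/d_1\}$, and set

$$A_0=\max\{A_1,\lceil60\beta^{-2}\ln(16/\beta)\rceil\}.$$

For $A\ge A_0$, Mode II is applicable to all $k$ above a threshold depending only on $\varepsilon$ and $\ell$. Below that threshold, (1) is already $O(|\pi|)$. □

## 5. Conclusions and Open Problems

In the analyses of the *LWA* in [16, 18], enlarging the alphabet improves only a logarithmic factor. We have shown that, for a different learner, it lowers the base of the exponential factor to any number above $1$. For arbitrary patterns, $O(\varepsilon^{-2}\log k)$ letters suffice for base $1+\varepsilon$, $0<\varepsilon\le1$. For patterns with polynomially bounded multiplicities, a constant number of letters suffices.

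These results have limits. They give no improvement for small alphabets such as the binary one, and the constant $A_0$ obtained from Lemma 4 is enormous. Unlike the *LWA*, our learners are not iterative. Their speed-up is also tailored to the uniform distribution, whereas the analysis in [16] covers many distributions with a single algorithm.

Two questions remain open. The first is whether the bound $k^\ell$ on the multiplicities can be dropped from Theorem 10. Its essential use is in Claim 1 of Lemma 4, where it provides two consecutive scales between which the largest multiplicity grows by only a bounded factor. The second is whether some base below $2$, with polynomial dependence on $|\pi|$, can be achieved for all patterns over two letters.
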